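# An Unrefreshed Secant Method for Nonlinear Least-Squares Minimization Has Worst-Case Complexity exp(Θ(ε⁻²))

Claude

*Autonomous unpublished manuscript*

**Abstract**

Secant updates are used to avoid the cost of Jacobian evaluations. Coleman, Xu and Liu proposed a least-squares method that combines a rectangular Broyden update, an exact gradient and a dogleg trust region. The squared norms of its Jacobian approximations grow at most linearly. This is the borderline case of Powell's trust-region theory, where the known iteration bound is exponential. In the sharpness examples known to us, the model matrices are prescribed, not produced by an update formula.

In this paper we show that Broyden's update attains the exponential bound. For problems with a bounded, Lipschitz continuous Jacobian, in exact arithmetic and without Jacobian refreshes, the method needs $\exp(\Theta(\epsilon^{-2}))$ iterations in the worst case to reduce the gradient norm to $\epsilon$. The lower bound holds for smooth, globally invertible systems of three equations in three unknowns, started from the exact Jacobian, with every full step accepted. For general least-squares problems in this class we determine exactly how slowly the gradients can decrease. We also show that a deterministic refresh rule needs $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ Jacobians to guarantee a polynomial iteration count. A rank-one safeguard restores the bound $O(\epsilon^{-2})$ with no further Jacobians.

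## 1 Introduction

The nonlinear least-squares problem is

$$\min_x f(x)=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1.1}$$

Norms are Euclidean or spectral, $J$ is the Jacobian of $F$, and $g_k=J(x_k)^TF(x_k)$. Reverse-mode automatic differentiation supplies $g_k$ for a small multiple of the cost of $F$. The method of Coleman, Xu and Liu [4] therefore uses the model

$$q_k(s)=g_k^Ts+\tfrac12\|B_ks\|^2, \tag{1.2}$$

in which only the Jacobian is approximated. It is revised by Broyden's formula [1],

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=F(x_{k+1})-F(x_k). \tag{1.3}$$

What does a trust region guarantee for this method? For global convergence, [4] refers to [5, Theorems 6.4.5 and 6.4.6], which assume uniformly bounded model Hessians. Bounded deterioration [2] controls $B_k$ when the steps are summable. In general one has the identity

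$$B_{k+1}B_{k+1}^T=B_kB_k^T+\frac{y_ky_k^T-B_ks_ks_k^TB_k^T}{\|s_k\|^2}, \tag{1.4}$$

which gives only $\|B_k^TB_k\|=O(k)$ when $J$ is bounded.

Powell [13, 14] proved that linear growth of the model Hessians still implies $\liminf\|g_k\|=0$. Leconte and Orban [10] obtained complexity bounds for sublinear growth. For linear growth, Diouane, Habiboullah and Orban [8] proved the bound $\exp(O(\epsilon^{-2}))$ and showed that it is sharp when the model Hessians may be chosen freely. Limited-memory updates admit stronger norm bounds [7]. Gauss-Newton methods need $O(\epsilon^{-2})$ iterations; see [16] for corresponding lower bounds.

Can an actual secant update be exponentially slow? One might hope not, since (1.3) removes any overestimate along the step just taken. We know of no earlier example in which a secant update attains the bound of [8]. We prove the following.

1. Without refreshes, the worst-case iteration count is $\exp(\Theta(\epsilon^{-2}))$, even for diffeomorphisms of $\mathbb R^3$ (Theorem 4.1). These problems have a unique stationary point, which is a nondegenerate zero of $F$. Keeping $B_k=B_0$ throughout is exponentially faster on them.
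2. A nonincreasing positive sequence $(\epsilon_k)$ bounds the gradient norms of some unrefreshed run from below if and only if $\sum\epsilon_k^2/(k+1)<\infty$ (Theorems 2.2 and 3.2).
3. If a deterministic refresh rule guarantees accuracy $\epsilon$ within $N$ iterations and $p$ Jacobians, then $p(1+\log N)=\Omega(\epsilon^{-2})$ (Theorem 3.3).

The mechanism is visible in (1.4). If $s_k$ is nearly a null vector of $B_k$, the update adds $y_ky_k^T/\|s_k\|^2$ and removes almost nothing. We arrange that the method keeps choosing such steps, while the gradient lies in the directions where $B_k$ is large.

As in [3, 6, 11], we construct the iterates first and interpolate a function afterwards. The main difficulty is in Theorem 4.1, where exponentially many iterates must fit into a bounded level set of an invertible map.

## 2 The Secant Method and an Upper Bound

Fix $0<\tau_1<\tau_2<1$, $\gamma_1,\gamma_2>1$ and $\Delta_0>0$.

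**Algorithm 1** *(Dogleg/secant method of [4].)* Set $B_0=J(x_0)$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Let $s_k$ be the dogleg step for (1.2) with radius $\Delta_k$. If $B_k$ is rank deficient, use the Cauchy step.
2. Set $pred_k=-q_k(s_k)$ and $ratio_k=(f(x_k)-f(x_k+s_k))/pred_k$.
3. If $ratio_k<\tau_1$, set $\Delta_{k+1}=\|s_k\|/\gamma_1$. If $ratio_k>\tau_2$ and $\|s_k\|=\Delta_k$, set $\Delta_{k+1}=\gamma_2\Delta_k$. Otherwise set $\Delta_{k+1}=\Delta_k$.
4. If $ratio_k>0$, set $x_{k+1}=x_k+s_k$ and apply (1.3). Otherwise keep $x_k$ and $B_k$.

The provision for rank deficiency is added only to make the method well defined; our examples never use it. A *refresh* replaces $B_k$ by $J(x_k)$.

For $\Lambda\ge1$, let $\mathcal F(\Lambda)$ be the class of pairs $(F,x_0)$ such that, for all $x,x'$,

$$\|J(x)\|\le\Lambda,\qquad\|J(x)-J(x')\|\le\Lambda\|x-x'\|,\qquad\|F(x_0)\|\le\Lambda.$$

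Put $\bar g_k=\min_{j\le k}\|g_j\|$, and let $N(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$. In this section $C$ depends only on $\Lambda$ and the parameters of the algorithm.

The next lemma is a form of the argument in [8, 13].

**Lemma 2.1** *Let $(F,x_0)\in\mathcal F(\Lambda)$, and run Algorithm 1 with arbitrary matrices $B_k$. If $H_k$ is nondecreasing and $H_k\ge\max\{1,\|B_kg_k\|^2/\|g_k\|^2\}$, then $\sum_k\bar g_k^2/H_k\le C$, the sum being over any initial part of the run.*

(The proof is in the Appendix.)

We also consider the following *safeguard*. Let $G_k$ be the largest of $\|B_0\|$ and the quotients $\|y_j\|/\|s_j\|$ seen so far, and let $u=g_k/\|g_k\|$. If $\|B_ku\|>2G_k$, then before step 1 set

$$B_k\leftarrow B_k\Big(I-\Big(1-\frac{G_k}{\|B_ku\|}\Big)uu^T\Big). \tag{2.1}$$

This change has rank one, preserves the rank of $B_k$, and needs no evaluations. It is never invoked while $\|B_k\|\le2\|B_0\|$.

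**Theorem 2.2** *Let $(F,x_0)\in\mathcal F(\Lambda)$ and $0<\epsilon\le1$.*

1. *Algorithm 1 satisfies $\sum_k\bar g_k^2/(k+1)\le C$ and $N(\epsilon)\le\exp(C\epsilon^{-2})$.*
2. *With $B_k=J(x_k)$, with $B_k=B_0$, or with the safeguard (2.1), $N(\epsilon)\le C\epsilon^{-2}$.*
3. *If $B_{k+1}$ is refreshed whenever $\|g_{k+1}\|_\infty\ge0.9\|g_k\|_\infty$, as in the experiments of [4], then $N(\epsilon)\le C\epsilon^{-2}\log(2n/\epsilon)$.*

**Proof.** By (1.4), a matrix obtained from a Jacobian by $j$ updates has squared norm at most $(j+1)\Lambda^2$. Apply Lemma 2.1 with $H_k=(k+1)\Lambda^2$ for part 1, and with $H_k=4\Lambda^2$ for part 2.

In part 3, if $j$ consecutive updates lead to an iterate $k<N(\epsilon)$, then $\epsilon/\sqrt n\le0.9^j\Lambda^2$. We may therefore take $H_k=\Lambda^2(1+10\log(\sqrt n\Lambda^2/\epsilon))$. □

## 3 Attainable Rates and Jacobian Refreshes

From now on $\tau_1\le3/4$; the value suggested in [4] is $1/4$. We also take $\Delta_0\ge7$. Other initial radii reduce to this case by scaling $x$, which changes only constants.

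Call a run *free* if, at each of its iterations,

$$B_k\text{ has full column rank},\qquad B_k^TB_ks_k=-g_k,\qquad\|s_k\|<7,\qquad ratio_k\ge\tfrac34. \tag{3.1}$$

Sequences satisfying (1.3) and (3.1), with $B_0=J(x_0)$, are exactly what Algorithm 1 generates, since the trust region is never active. They are also generated if the trust-region subproblem is solved exactly, or if Armijo backtracking from the unit step is used with a constant at most $3/8$. In a free run, $pred_k=\frac12\|B_ks_k\|^2$.

Formula (1.3) acts on each row separately. The following step enlarges one row while the corresponding residual changes sign.

**Lemma 3.1** *Let $b=(\sigma,M)^T$ with $\sigma=\pm1$ and $M\ge1$. Let $0<\alpha\le1$ and $r,r_+\in[\frac12,1]$. Define*

$$w=\frac\alpha M,\qquad v=\Big(-2\sigma,\frac{2+w}M\Big)^T,\qquad s=-\sigma\,\frac{r+r_+}{w+\|v\|^2}\,v.$$

*If a residual changes from $\sigma r$ to $-\sigma r_+$ along $s$, then (1.3) changes its row $b$ into $b+v=(-\sigma,M_+)^T$, where $M_+^2\ge M^2+4$. The first component of $s$ is at least $1/7$, and*

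$$\|s\|\le1,\qquad|b^Ts|\le\frac\alpha{2M},\qquad\frac\alpha{14}\le\|b\|\,|b^Ts|\le\frac\alpha{\sqrt2}.$$

**Proof.** We have $b^Tv=w$, so $(b+v)^Ts=-\sigma(r+r_+)$. Since $v$ is parallel to $s$, the row $b+v$ is the Broyden update. Also $4\le\|v\|^2\le13$, so $(r+r_+)/(w+\|v\|^2)\in[\frac1{14},\frac12]$. The estimates follow from this and $M\le\|b\|\le\sqrt2M$. □

Suppose that points $x_k$ are uniformly separated, and that bounded values $F_k$ and Jacobians $J_k$ are given. With a fixed smooth cutoff $\chi$ of small support, equal to one near the origin,

$$F(x)=\sum_k\chi(x-x_k)\big(F_k+J_k(x-x_k)\big) \tag{3.2}$$

interpolates these data and has bounded derivatives of every order. Where only a gradient $g_k$ is prescribed, we take $J_k=F_kg_k^T/\|F_k\|^2$.

**Theorem 3.2** *Let $(\epsilon_k)$ be bounded and nonnegative, with $\sum_k\epsilon_k^2/(k+1)<\infty$. There are a smooth $F:\mathbb R^2\to\mathbb R^2$, bounded together with each of its derivatives, and a point $x_0$ such that Algorithm 1 has an infinite free run with $\|g_k\|\ge\epsilon_k$ for all $k$.*

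**Proof.** For $k\ge1$ let $\alpha_k=\theta(\epsilon_k+k^{-1/2})$. Choose $\theta\in(0,1]$ so that $\alpha_k\le1$ and $\sum\alpha_k^2/k\le\frac12$.

Start from $b_1=(-1,1)^T$ and apply Lemma 3.1 repeatedly with $\alpha=\alpha_k$. This gives first rows $b_k=((-1)^k,M_k)^T$ with $M_k^2\ge k$, and unit directions $u_k=v_k/\|v_k\|$. Neither depends on the radii $r_k$, which we choose below.

The second residual will vanish at every iterate, so the second rows satisfy

$$b'_{k+1}=b'_k-(u_k^Tb'_k)u_k.$$

Take $b'_1=(\mu,0)^T$ with $\mu^2=\theta/70$. Then $\|b'_k\|\le\mu$ and $\sum(u_k^Tb'_k)^2\le\mu^2$. The line spanned by $u_k$ makes an angle at most $3/(2M_k)$ with the first axis, and $b'_k\perp u_{k-1}$ for $k\ge2$. Hence $|u_k^Tb'_k|\le5\mu/\sqrt k$ for all $k\ge1$.

Define

$$r_1=1,\qquad r_{k+1}^2=r_k^2-\alpha_k^2/k-(u_k^Tb'_k)^2,\qquad F_k=((-1)^kr_k,0)^T.$$

Then $r_k\in[\frac12,1]$. Let $s_k$ be the step in Lemma 3.1, let $x_1=0$ and $x_{k+1}=x_k+s_k$, and prescribe $g_k=-B_k^TB_ks_k$. The actual reduction $\frac12(r_k^2-r_{k+1}^2)$ is at least $pred_k$. The gradients are bounded, and

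$$\|g_k\|\ge\frac{\alpha_k}{14}-\frac{5\mu^2}{\sqrt k}=\frac{\theta\epsilon_k}{14}.$$

Next we check nonsingularity. The vector $b'_1$ is not parallel to $u_1$. Also $v_k^Tv_{k+1}\le-4+9/3<0$, so consecutive directions are not orthogonal. Thus $b'_k$ never vanishes. Since $s_k^Tb'_{k+1}=0\ne s_k^Tb_{k+1}$, each $B_{k+1}$ is nonsingular, and so is $B_1$ by inspection.

For the first iteration take

$$x_0=(0,-1)^T,\qquad F_0=(-2,0)^T,\qquad J_0=B_0=\begin{pmatrix}-1&2\\\mu&0\end{pmatrix}.$$

The step is $(0,1)^T$, its ratio is $3/4$, and the update gives $B_1$. All points are at least $1/7$ apart, so (3.2) applies. Finally, multiply $F$ by a large constant. This preserves the iterates and gives $\|g_k\|\ge\epsilon_k$ for all $k\ge0$. □

Together with Theorem 2.2, this proves the second statement of the Introduction. It also shows that $g_k$ need not tend to zero: take $\epsilon_k=1$ at the powers of two and $\epsilon_k=0$ elsewhere. Yuan's example of this failure [15] exploits the acceptance of steps with arbitrarily small ratios. Here every ratio is at least $3/4$.

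A *deterministic refresh rule* decides at each iterate whether to refresh, using everything computed so far, including $F(x_k)$ and $g_k$.

**Theorem 3.3** *There are absolute constants $\Lambda,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $N\ge1$. Suppose that Algorithm 1 with a deterministic refresh rule reaches $\|g_k\|\le\epsilon$ within $N$ iterations and $p$ Jacobian evaluations, for every $(F,x_0)\in\mathcal F(\Lambda)$ with $n=3$ and $m=6$. Then*

$$p\,(1+\log N)\ge\frac1{900\,\epsilon^2}.$$

**Proof.** Let $\alpha=15\epsilon$ and $\sigma_k=(-1)^k$. We construct the data in response to the rule, starting from $x_0=0$, $r_0=1$ and $g_0=\alpha e_2$. The residuals are

$$F_k=(\sigma_kr_k,\ 0,\ 1,\ \mu x_k),\qquad r_{k+1}^2=r_k^2-\frac{2\alpha^2}{j_k+1},$$

where $j_k$ is the number of updates since the last Jacobian evaluation. We continue while $k<N$ and $r_k^2\ge\frac12$.

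The last three rows of $B_k$ will be $\mu I$, which gives full column rank. Terms written $o(1)$ tend to zero with $\mu>0$, uniformly over the first $N$ iterations. We maintain

$$\epsilon<\|g_k\|\le\alpha,\qquad|e_1^Tg_k|\le0.8\|g_k\|. \tag{3.3}$$

*Steps from a fresh Jacobian.* Write $g=g_k$. Choose an orthonormal frame $(e,e',\nu)$ in which $\nu=g/\|g\|$ and $e$ is the normalized projection of $e_1$ on $g^\perp$. Put

$$s=\tfrac12(r_k+r_{k+1})(e+\sigma_{k+1}e').$$

Rotate the frame, and $s$ with it, in the plane of $s$ and $g$ until $g^Ts=-\|g\|^2$. The angle is $O(\alpha)$, so afterwards $e_1^Te\ge0.6-O(\alpha)$ and $e_1^Te'=O(\alpha)$.

Report the Jacobian whose first three rows are

$$b=0,\qquad b'=\frac a{\sqrt{-a^Ts}},\qquad b''=g-\mu^2x_k,\qquad\text{where }a=g+(s^Tb'')b''+\mu^2s.$$

At $\mu=0$ we have $-a^Ts=\|g\|^2(1-\|g\|^2)$. So for small $\mu$ these rows are well defined and bounded, and $b',b''$ are within $o(1)$ of multiples of $g$. Direct substitution gives $J_k^TF_k=g$ and $J_k^TJ_ks=-g$. Thus $s_k=s$ and $pred_k\le\alpha^2/2$.

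The update changes $b$ into $\sigma_{k+1}e+e'$. It projects $b'$ and $b''$ orthogonally to $s$, which leaves them within $o(1)$ of multiples of $\nu$.

*Other steps.* At the next iterate, take the step $s_k$ of Lemma 3.1 in the plane of $e$ and $e'$, and report $g_k=-B_k^TB_ks_k$. If the rule then asks for a Jacobian, discard this step and proceed as above. Otherwise take it and repeat.

Updates along this plane do not enlarge the components of $b'$ and $b''$ in it. Hence $g_k=-(b^Ts_k)b+o(1)$. Since $b=\sigma_ke+Me'$ with $M^2\ge j_k\ge1$, Lemma 3.1 gives (3.3) and $pred_k\le\alpha^2/(8j_k)+o(1)$.

In both cases the actual reduction is $\alpha^2/(j_k+1)-o(1)\ge pred_k$. Every step has length at most $\sqrt2$ and advances the first coordinate by at least $0.6/7-O(\alpha)$. At the last point prescribe any gradient satisfying (3.3). Then (3.2) gives a problem in $\mathcal F(\Lambda)$, for an absolute $\Lambda$, on which the method makes exactly this run.

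All its gradients exceed $\epsilon$ in norm, so the construction must have stopped because $r_k^2<\frac12$. Each of the at most $p$ Jacobians is used for at most $N$ steps. Therefore $\frac12\le2\alpha^2p(1+\log N)$. □

Thus a rule with a polynomial iteration bound saves, in the worst case, at most a logarithmic factor over the $O(\epsilon^{-2})$ Jacobians of Gauss-Newton.

## 4 Nonsingular Zero-Residual Problems

The examples of Section 3 have unbounded level sets and singular Jacobians, whereas the method is intended for regular problems with small residuals. Our main theorem shows that the exponential cost persists in that setting.

**Theorem 4.1** *There are absolute constants $\Lambda,c>0$ such that, for every $0<\epsilon\le c$, there are a smooth diffeomorphism $F:\mathbb R^3\to\mathbb R^3$ and a point $x_0$ with the following properties.*

1. *$(F,x_0)\in\mathcal F(\Lambda)$, and $\|J(x)^{-1}\|\le\Lambda/\epsilon$ for all $x$.*
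2. *For $k\le\exp(c\epsilon^{-2})$, the run of Algorithm 1 is free and $\|F(x_k)\|\ge\frac12$. In particular, $\|g_k\|\ge\epsilon/(2\Lambda)$.*

By Theorem 2.2, the worst case over $\mathcal F(\Lambda)$ is therefore $N(\epsilon)=\exp(\Theta(\epsilon^{-2}))$. On the same problems, each variant in part 2 of that theorem reaches $\|F\|<\frac12$ in $O(\epsilon^{-2})$ iterations.

**Proof.** Write $x=(\xi,\eta_1,\eta_2)$ and $\eta=(\eta_1,\eta_2)$, and identify the first two residuals with a complex number. Until the last step of the proof, the third residual is $\epsilon\eta_2$. The third row of $B_k$ is then always $(0,0,\epsilon)$. The iterates will cycle through five values of $\xi$ while drifting slowly in the direction of decreasing $\eta_1$.

**Step 1: five points.** Consider the following nodes $\xi_j^*$ and unit complex numbers $P_j$, with index 5 identified with index 0. The last row lists $d_j=(P_{j+1}-P_j)/(\xi^*_{j+1}-\xi^*_j)$.

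| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\xi_j^*$ | $0$ | $1$ | $3$ | $-3$ | $-1$ |
| $5P_j$ | $5$ | $3+4i$ | $4-3i$ | $4+3i$ | $3-4i$ |
| $5d_j$ | $-2+4i$ | $(1-7i)/2$ | $-i$ | $(-1-7i)/2$ | $2+4i$ |

For a five-tuple $\phi$ put

$$T(\phi)=\sum_{j=0}^4\frac{\phi_{j+1}-\phi_j}{\xi^*_{j+1}-\xi^*_j}\,(1,\xi^*_{j+1}).$$

Viewing $d_j$ as a vector in $\mathbb R^2$, the table gives

$$T(P)=0,\qquad\sum_jd_jd_j^T=\operatorname{diag}(0.34,\,2.3). \tag{4.1}$$

We claim that, for real $\vartheta_j$ with $\vartheta_0=0$,

$$T\big((i\vartheta_jP_j)_j\big)=0\quad\Longrightarrow\quad\vartheta=0. \tag{4.2}$$

The first two coordinate tuples have independent images $(0,-1)$ and $(\frac12,-\frac12)$ under $T$. So the real kernel of $T$ has dimension three, and it is spanned by $1$, $\operatorname{Re}P$ and $\operatorname{Im}P$. The hypothesis in (4.2) thus gives $i\vartheta_jP_j=UP_j+u$ for a real matrix $U$ and a vector $u$.

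The function $X^TUX+u^TX$ then vanishes at five points of the unit circle. On the circle it is a trigonometric polynomial of degree at most two, so it vanishes identically. Hence $u=0$ and $U$ is skew-symmetric. All $\vartheta_j$ are therefore equal, which proves (4.2).

**Step 2: one cycle.** Let $\xi_0=\xi_5=0$, and let $\xi_1,\dots,\xi_4$ be unknown. For radii $r_0,\dots,r_5$ and a constant $\lambda>0$, put

$$\Phi_j=r_jP_je^{-i\lambda(\xi_j-\xi_j^*)},\qquad\ell_j=\xi_{j+1}-\xi_j.$$

Starting from $\beta_0=v_0=0\in\mathbb R^2$ and $E_0=0\in\mathbb R^{2\times2}$, define for $j=0,\dots,4$

$$\begin{aligned}
a_j&=\ell_j\beta_j+(I+E_jQ)m_j,\\
-w_j&=(I+E_jQ)^Ta_j+Q'(v_j+m_j),\\
v_{j+1}&=v_j+m_j,\\
[\beta_{j+1}\,|\,E_{j+1}]&=[\beta_j\,|\,E_j]+\frac{(\Phi_{j+1}-\Phi_j-a_j)\,[\ell_j\,|\,m_j^T]}{\ell_j^2+m_j^TQm_j}.
\end{aligned} \tag{4.3}$$

We impose the closing conditions $\beta_5=0$ and $v_5=\bar v$. The parameters are $r=r_0$ and

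$$\pi=(Q,\ Q',\ w_0,\dots,w_4,\ \bar v,\ r_1-r,\dots,r_5-r).$$

For small $\pi$, the first two equations of (4.3) determine $m_j$ and $a_j$ smoothly.

At $\pi=0$ we have $a_j=0$, $m_j=-\ell_j\beta_j$ and $\beta_{j+1}=\beta_j+(\Phi_{j+1}-\Phi_j)/\ell_j$. Summing,

$$(\beta_5,v_5)=\sum_j\frac{\Phi_{j+1}-\Phi_j}{\ell_j}\,(1,\xi_{j+1}).$$

By (4.1), $\xi=\xi^*$ solves the closing conditions for every $r$. At $r=1$, their $4\times4$ Jacobian with respect to $\xi_1,\dots,\xi_4$ has the form $\mathcal A_0+\lambda\mathcal A_1$, where $\mathcal A_1\vartheta=-T((i\vartheta_jP_j)_j)$. This last matrix is nonsingular by (4.2). Fix $\lambda$ so large that the sum is nonsingular.

The implicit function theorem now solves the closing conditions smoothly for $(r,\pi)$ in a compact convex neighborhood $\mathcal U$ of $(1,0)$. Write $\mathcal R$ for any smooth function of $(r,\pi)$ that vanishes at $\pi=0$. Then

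$$\xi_j=\xi_j^*+\mathcal R,\qquad a_j=\mathcal R,\qquad v_j=rv_j^*+\mathcal R,\qquad E_5=r^2\Xi+\mathcal R. \tag{4.4}$$

Here the $v_j^*$ are constant vectors, $\Xi=-\sum d_j\beta_j^{*T}$, and $\beta_j^*=d_0+\dots+d_{j-1}$. Telescoping $\beta_j^*\beta_j^{*T}$ gives

$$\Xi+\Xi^T=\sum_jd_jd_j^T. \tag{4.5}$$

The maps $(\xi,r)\mapsto rP_je^{-i\lambda(\xi-\xi_j^*)}$ preserve orientation near the five points $(\xi_j^*,1)$, and they send these points to distinct points. Finitely many such germs extend to a diffeomorphism of the plane that is the identity outside a compact set, by the disk and isotopy extension theorems [9, Chapter 8]. Fix such an extension $\Theta$.

Shrink $\mathcal U$ so that, on it, $\Theta(\xi_j,r_j)=\Phi_j$ with the same formula holding nearby, and so that $|\xi_j-\xi_j^*|\le\frac14$, $r_j\ge0.9$ and $\|(I+E_jQ)^{-1}\|\le2$.

We now interpret (4.3). Suppose that a cycle starts at $(0,t,0)$, and that the first two rows of $B$ there are $[0\,|\,Z]$, with $Z$ nonsingular. Given numbers $D$ and $\kappa_j$, put

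$$A=Z^{-1},\quad Q=A^TA,\quad Q'=\epsilon^2A^Te_2e_2^TA,\quad w_j=r_j\kappa_jA^Te_1,\quad\bar v=-DZe_1. \tag{4.6}$$

Take as the $j$th point $(\xi_j,\,te_1+Av_j)$, with first two residuals $\Phi_j$. Take as the first two rows of $B$ at that point

$$[\beta_j\,|\,Z+E_jA^T]=[\beta_j\,|\,(I+E_jQ)Z].$$

The step is $s=(\ell_j,Am_j)$, and these two rows map it to $a_j$. So the last line of (4.3) is precisely (1.3). The second line gives

$$-B^TBs=(r_j\nu_j,\ r_j\kappa_j,\ \epsilon^2\eta_2)^T,\qquad\nu_j:=-\beta_j^Ta_j/r_j, \tag{4.7}$$

where $\eta_2$ is the last coordinate of the $j$th point. The cycle ends at $(0,t-D,0)$, with first two rows $[0\,|\,Z+E_5A^T]$. Another cycle can therefore follow.

**Step 3: a sequence of cycles.** Index the cycles by $p=p_0,\dots,p_1+2$, where $p_1=p_0+\lfloor\exp(c\epsilon^{-2})\rfloor$. The last two cycles serve only to define differences. We choose a constant $K$ below, then $p_0$ large, and then $c$ small. Constants in $O(\cdot)$ may depend on $K$, but not on $p$, $p_0$ or $\epsilon$.

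Start with

$$t_{p_0}=0,\qquad r_{p_0}=1,\qquad Z_{p_0}=\sqrt{p_0}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

In cycle $p$ use (4.6) with

$$\begin{gathered}
\epsilon_p=\epsilon+p^{-1/4},\qquad D_p=K\epsilon_p/p,\qquad r_{p,j}=r_p-\tfrac j5\epsilon_pD_p,\qquad r_{p+1}=r_{p,5},\\
D_{p,j}=D_p+e_1^TA_p\big(\epsilon_pD_pI+r_{p+1}r_p^2\,\Xi Q_p\big)v_j^*,\qquad\kappa_{p,j}=\epsilon_pD_p/D_{p,j}.
\end{gathered} \tag{4.8}$$

The number $D_{p,j}$ predicts how far the $j$th point moves between consecutive cycles. The total decrease of the radius is

$$\sum_pK\epsilon_p^2/p=O(c+\epsilon^2+p_0^{-1/2}),$$

which is as small as we wish.

We show by induction that all cycles are defined and that

$$\tfrac p4I\preceq Z_pZ_p^T\preceq3pI. \tag{4.9}$$

Given (4.9), we have $\|A_p\|\le2/\sqrt p$. Consequently

$$D_{p,j}/D_p=1+O(p^{-1/4}),\qquad\pi_p=O(\epsilon_p/\sqrt p),$$

and $(r_p,\pi_p)\in\mathcal U$ when $p_0$ is large. By (4.1), (4.4) and (4.5),

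$$Z_{p+1}Z_{p+1}^T-Z_pZ_p^T=E_5+E_5^T+E_5Q_pE_5^T=r_p^2\operatorname{diag}(0.34,2.3)+O(p^{-1/2}).$$

This lies between $\frac14I$ and $3I$, which completes the induction.

For large $p_0$ we have $0<\kappa_{p,j}\le2\epsilon_p$. The second line of (4.3) then bounds $\|a_j\|$ by a multiple of $\epsilon_p/\sqrt p$ that does not depend on $K$. The same holds for the third residual, because $v_j$ is bounded on $\mathcal U$. So there is a constant $C_1$, independent of $K$, such that in cycle $p$

$$\tfrac12\|Bs\|^2\le C_1\epsilon_p^2/p,\qquad\tfrac12\epsilon^2\eta_2^2\le C_1\epsilon_p^2/p.$$

Each step reduces $\frac12r_{p,j}^2$ by at least $K\epsilon_p^2/(10p)$. We take $K=30C_1$. The actual reduction is then at least $2\cdot\frac12\|Bs\|^2$. All steps are shorter than 7, and $\|F\|\ge0.9$ at all the points.

**Step 4: regularity of the data.** Let $\delta u_p=u_{p+1}-u_p$. For a weight $\omega_p$ that is a product of powers of $\epsilon_p$ and $p$, write $u\in\mathcal S_l(\omega_p)$ if

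$$\delta^iu_p=O(\omega_pp^{-i})\qquad(0\le i\le l).$$

For $l\le2$ the following rules are elementary.

- Each weight belongs to its own class, and weights multiply under products.
- A smooth function of a sequence in $\mathcal S_l(1)$, on a compact subset of its domain, is in $\mathcal S_l(1)$.
- If $\pi\in\mathcal S_l(\epsilon_p/\sqrt p)$, then so is each $\mathcal R(r_p,\pi_p)$. Indeed $r\in\mathcal S_2(1)$, and $\mathcal R$ is a smooth matrix function times $\pi$.

Suppose that $Z\in\mathcal S_l(\sqrt p)$. By (4.9), $A\in\mathcal S_l(p^{-1/2})$. Then (4.6) and (4.8) give

$$D_{p,j}\in\mathcal S_l(D_p),\qquad\kappa_{p,j}\in\mathcal S_l(\epsilon_p),\qquad\pi\in\mathcal S_l(\epsilon_p/\sqrt p).$$

Hence $\delta Z=E_5A^T\in\mathcal S_l(p^{-1/2})$, that is, $Z\in\mathcal S_{l+1}(\sqrt p)$. The hypothesis holds for $l=0$, so these statements hold for $l=1,2$ as well. In particular,

$$\nu_{p,j}\ \text{ and }\ \zeta_{p,j}:=\xi_{p,j}-\xi_j^*\quad\text{belong to }\mathcal S_2(\epsilon_p/\sqrt p). \tag{4.10}$$

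Fix $j$, and let $h_p$ be the $\eta_1$-coordinate of the $j$th point of cycle $p$. By (4.4),

$$h_p=t_p+r_pe_1^TA_pv_j^*+u_p,\qquad u\in\mathcal S_1(\epsilon_p/p).$$

Moreover,

$$A_{p+1}=A_p(I+E_5Q_p)^{-1}=A_p-r_p^2A_p\Xi Q_p+O(\epsilon_p/p^2).$$

Comparison with (4.8) gives

$$-\delta h_p=D_{p,j}+O(\epsilon_p/p^2). \tag{4.11}$$

The $h_p$ therefore decrease, with gaps comparable to $D_p$. Since $\delta r_{p,j}=-\epsilon_pD_p+O(D_p^2)$, we obtain the compatibility conditions

$$\delta r_{p,j}=\kappa_{p,j}\,\delta h_p+O(D_p^2),\qquad\delta\kappa_{p,j}=O(D_p). \tag{4.12}$$

**Step 5: interpolation.** Suppose that values $u_p$ and slopes $u'_p$ satisfy

$$\delta u_p=u'_p\,\delta h_p+O(D_p^2),\qquad\delta u'_p=O(D_p).$$

Blend consecutive tangent lines with a fixed smooth cutoff scaled to each gap. The result is a smooth function with the given values and slopes at the $h_p$. Its second derivative is $O(1)$, and its derivative is $u'_p+O(D_p)$ on the $p$th gap.

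Apply this first to the values $\nu_{p,j}$, with slopes $\nu'_p=-\delta\nu_{p,j}/D_{p,j}\in\mathcal S_1(p^{-1/2})$. The hypotheses follow from (4.10), (4.11) and $\epsilon_p\ge p^{-1/2}$. Call the interpolant $V_j$.

Apply it next to the values $r_{p,j}-\nu_{p,j}\zeta_{p,j}$, with slopes $\kappa_{p,j}-\nu'_p\zeta_{p,j}$. The hypotheses follow from (4.12), because $\delta(\nu_{p,j}\zeta_{p,j})=O(D_p^2)$ and $\nu'_p\zeta_{p,j}=O(D_p)$. Call the interpolant $R_j$. On the $p$th gap,

$$R_j'=\epsilon_p\big(1+O(p^{-1/4})\big),\qquad|V_j|+|V_j'|=\epsilon_p\,O(p^{-1/4}).$$

Extend these functions to the real line, keeping their second derivatives bounded.

- Cut $V_j$ off to zero over an interval of length $\frac12$ at each end.
- Below the last node, let $R_j'$ pass to the constant $\epsilon_{p_1}$ over a unit interval.
- Above the first node, which is near $0$ and carries a value near $1$ and a small slope, join $R_j$ to $1+h$ on $h\ge1$, keeping $R_j'\ge\epsilon_{p_0}/2$.

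The differences $R_j-R_{j'}$ are then uniformly bounded.

Let $(\chi_j)$ be a fixed smooth partition of unity on $\mathbb R$, with $\chi_j=1$ within $\frac13$ of $\xi_j^*$ and with compactly supported derivatives. Let $\psi$ be smooth and compactly supported, with $\psi(t)=t$ for $|t|\le\frac13$. Define

$$\rho(\xi,h)=\sum_j\chi_j(\xi)\big(R_j(h)+V_j(h)\psi(\xi-\xi_j^*)\big).$$

The first and second derivatives of $\rho$ are uniformly bounded, and $\partial_h\rho\ge\epsilon/4$ when $p_0$ is large. At the $j$th point of cycle $p$,

$$\rho=r_{p,j},\qquad\partial_\xi\rho=\nu_{p,j},\qquad\partial_h\rho=\kappa_{p,j}.$$

Put

$$\hat F(x)=\big(\Theta(\xi,\rho(\xi,\eta_1)),\ \epsilon\eta_2\big).$$

This map has uniformly bounded first and second derivatives, and its inverse Jacobian is $O(1/\epsilon)$. It takes the prescribed values. Near each constructed point, $\frac12\|\hat F\|^2=\frac12(\rho^2+\epsilon^2\eta_2^2)$, so its gradient there is exactly (4.7).

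**Step 6: the exact initial Jacobian.** Let $M=\sqrt{p_0}$. The first cycle starts at $x_1=0$, with residual $(1,0,0)^T$. Prescribe

$$x_0=(2,2,0)^T,\qquad F(x_0)=(1,2M,0)^T,\qquad B_0=\begin{pmatrix}\frac14&\frac14&-M\\0&M&0\\0&0&\epsilon\end{pmatrix}.$$

Then $s_0=-x_0$ solves $B_0s_0=-F(x_0)$, and its ratio is $1-1/(1+4M^2)>\frac34$. The update (1.3) gives the first two rows $[0\,|\,Z_{p_0}]$.

For large $M$, the map $\hat F$ equals $(\xi,1+\eta_1,\epsilon\eta_2)$ near $(1,2M-1,0)$. Choose a diffeomorphism $\Upsilon$ of $\mathbb R^3$ that preserves $\eta_2$, is the identity outside a compact subset of $\{\eta_1>1\}$, and sends $x_0$ to this point. Require its derivative at $x_0$ to be $B_0$ with the entry $\epsilon$ replaced by $1$.

To obtain $\Upsilon$, join the identity to the required affine map through affine maps that preserve $\eta_2$ and orientation, keeping the image of $x_0$ in the half-space. Then cut off the generating vector field away from that moving point. The map $\Upsilon$ does not depend on $\epsilon$, and it fixes a neighborhood of every later iterate.

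Thus $F=\hat F\circ\Upsilon$ has $J(x_0)=B_0$, retains all the other data, and satisfies the same bounds with larger absolute constants.

**Step 7: full rank.** It remains to make every $B_k$ nonsingular. Replace the third residual by $\epsilon\eta_2+\mu\xi$, keeping the iterates and the first two rows of each $B_k$. The third row becomes $(\mu,0,\epsilon)$, and (1.3) still holds.

For $k\ge1$, $\det B_k$ is affine in $\mu$, with slope $\det((I+E_jQ)Z)\ne0$. Also $\det B_0\ne0$ at $\mu=0$. Only finitely many iterations are involved, so all the $B_k$ are nonsingular for all sufficiently small $\mu\ne0$.

The equations $J(x_0)=B_0$ and $B_0s_0=-F(x_0)$ still hold. For $k\ge1$, the discrepancy $z_k=-B_k^TB_ks_k-\nabla f(x_k)$ tends to zero with $\mu$. Let $\Phi$ be the value of the first two residuals at $x_k$, and add to those residuals

$$\chi_k(x)\,\frac{\Phi\,z_k^T(x-x_k)}{\|\Phi\|^2}.$$

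Here the $\chi_k$ are fixed cutoffs around the distinct iterates, with disjoint supports that avoid $x_0$. This corrects the gradients and changes no value at an iterate.

As $\mu\to0$, the changes in the first and second derivatives of $F$ tend to zero uniformly, as do the changes in the ratios. For small $\mu$, therefore, part 1 and (3.1) both hold. Finally, a smooth map of $\mathbb R^3$ with uniformly bounded inverse Jacobian is a diffeomorphism, by Hadamard's theorem [12]. □

## 5 Concluding Remarks

We have determined the worst-case complexity of the unrefreshed secant method of [4], up to the constant in the exponent. The exponential bound allowed by Powell's theory is attained by Broyden's update, with exact gradients, an exact initial Jacobian and an invertible zero-residual system. The trust-region test gives no warning, since every step achieves at least three quarters of its predicted reduction.

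The refresh rule used in the experiments of [4] does make the iteration count polynomial. By Theorem 3.3, however, every deterministic rule with this property needs nearly as many Jacobians as Gauss-Newton on some least-squares problems. The safeguard (2.1) gives $O(\epsilon^{-2})$ iterations with only the initial Jacobian.

These are worst-case results in exact arithmetic, and the examples are finely tuned. We have not shown that they are stable under rounding errors, and they do not contradict the good practical performance reported in [4]. We also do not know whether Theorem 4.1 holds for diffeomorphisms of the plane.

## 6 Appendix

**Proof of Lemma 2.1.** Since $\|F(x_k)\|\le\Lambda$, we have $f(x_k+s)\le f(x_k)+g_k^Ts+\Lambda^2\|s\|^2$. The actual reduction is therefore at least $pred_k-\Lambda^2\|s_k\|^2$.

Call iteration $k$ a failure if $ratio_k<\tau_1$, and a success otherwise. At a failure, $\Lambda^2\|s_k\|^2>(1-\tau_1)\,pred_k$. Put

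$$\omega_{-1}=1,\qquad\omega_k=\min\{\omega_{k-1},pred_k\},\qquad\theta=\min\Big\{\Delta_0,\frac{\sqrt{1-\tau_1}}{\gamma_1\Lambda}\Big\}.$$

By induction, $\Delta_k\ge\theta\sqrt{\omega_{k-1}}$. Thus $\lambda_k=\log(\Delta_k/(\theta\sqrt{\omega_{k-1}}))\ge0$. Summation by parts and the inequality $\log t\le t-1$ give

$$\sum_k\omega_k\log\frac{\Delta_k}{\Delta_{k+1}}=\sum_k\omega_k(\lambda_k-\lambda_{k+1})+\frac12\sum_k\omega_k\log\frac{\omega_{k-1}}{\omega_k}\le\lambda_0+\frac12.$$

The logarithm on the left is at least $\log\gamma_1$ at a failure, and at least $-\log\gamma_2$ at a success. The sum of $\omega_k$ over the successes is at most $f(x_0)/\tau_1$. It follows that $\sum_k\omega_k\le C$.

It remains to show that $\omega_k\ge c_0\bar g_k^2/H_k$, where $c_0=\min\{\frac12,\Lambda^{-4},\theta^2/4\}$. We have $\omega_{k-1}\ge c_0\bar g_k^2/H_k$, by $\|g_0\|\le\Lambda^2$ when $k=0$ and by induction otherwise. The step achieves at least the Cauchy reduction, so

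$$pred_k\ge\frac{\bar g_k}2\min\Big\{\Delta_k,\frac{\bar g_k}{H_k}\Big\}\ge\frac{\bar g_k^2}2\min\Big\{\frac{\theta\sqrt{c_0}}{\sqrt{H_k}},\frac1{H_k}\Big\}\ge\frac{c_0\bar g_k^2}{H_k}.\qquad\square$$
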